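# Exact, Sensitive, and Stable: Randomized Topological Locking for Continuous DAG Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A continuous structure learner must eventually turn a real matrix into a directed acyclic graph (DAG). Ideally this step always returns a DAG, leaves every DAG unchanged however weak its edges are, and responds mildly to perturbations. On $d$ nodes, a deterministic map with the first two properties has Lipschitz constant at least $\sqrt d$.

We show that a random seed removes this polynomial barrier. We construct a map that has the first two properties **for every seed** and whose mean-square Lipschitz constant is $(\log d)^{O(\log\log d)}$. For every fixed $\epsilon>0$, a convex program of polynomial size gives the constant $O(d^\epsilon)$. No assumption is made on the input. For $\ell_1$-penalized least squares with well-conditioned correlations, we obtain a randomized continuous learner whose expected excess score is within $(\log d)^{O(\log\log d)}$ of that of the best DAG. No deterministic continuous learner guarantees a factor below $\lfloor d/2\rfloor$.

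## 1 Introduction

Gradient methods move through real matrices, while causal conclusions are read from an acyclic support. Since NOTEARS (Zheng et al., 2018), the usual link between the two has been a smooth acyclicity penalty followed by thresholding. Such penalties degenerate on the DAGs themselves (Wei et al., 2020; Wu et al., 2026). Wu and Li (2026) ask for a stable method that reaches an acyclic support exactly and needs no threshold, an effect they call *topological locking*. They also propose that stability conflicts with sensitivity to weak edges, and they report failures on near-cyclic inputs.

**The Gap: Exact Acyclicity vs. Stability.** Exact DAGs can be obtained by ordering node potentials (Yu et al., 2021; Zantedeschi et al., 2023) or by deleting a feedback arc set (Gillot and Parviainen, 2022). These methods make discrete choices, and a small change of input can alter many edges. Some instability is unavoidable for deterministic methods, even on a single cycle (Proposition 2.5). A general input has exponentially many overlapping cycles, and all must be broken together. We know of no earlier method, randomized or not, that preserves all DAGs and has stability constant $o(\sqrt d)$.

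**Our Solution: Randomized Locking.** We compute a fractional ordering by convex optimization and round it with a shared random seed. The fate of each edge depends on only a few coarsely rounded measurements. The regularizer is designed so that its curvature pays for the movement of those measurements.

The closest work is that of Kumabe and Yoshida (2023), who also regularize a relaxation and round it with shared randomness. For undirected feedback vertex set they obtain an $O(\log d)$ approximation with Lipschitz constant $\tilde O(\sqrt d)$. Their metric is $\ell_1$ and their outputs are integral, so the bounds are not directly comparable. We borrow local distributions from Sherali and Adams (1990), exponential clocks from Miller et al. (2013), multiscale random partitions of unity from Lee and Naor (2005), and an indexing scheme from Fenwick (1994). Averaging over the position of a topological singularity is familiar from Hardt and Lin (1987).

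**Contributions.**

- **Breaking the polynomial barrier.** Exact acyclicity, exact preservation of all DAGs, and stability $(\log d)^{O(\log\log d)}$ hold simultaneously (Theorem 3.1).
- **Stable rounding of orderings.** We cut every cycle with certainty, and bound the expected squared speed of the cut by the Hessian of a bounded convex function (Proposition 2.6).
- **A separation for score-based learning.** On the standard least-squares objective, randomized continuous learners outperform all deterministic continuous ones by a factor $d^{1-o(1)}$ in the worst case (Theorem 3.3).

## 2 Theoretical Analysis of Locking Operators

Let $d\ge3$, and let $E$ be the set of ordered pairs of distinct nodes in $[d]$. We identify $\mathbb R^E$ with the matrices of zero diagonal, where $W_{ab}$ is the weight of $a\to b$. Write $\|\cdot\|$ for the Frobenius norm and $\mathcal D$ for the set of matrices with acyclic support.

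### 2.1 Three Axioms

A *locking operator* is a family of maps $A_\omega:\mathbb R^E\to\mathbb R^E$. The law of the seed $\omega$ does not depend on the input.

**Axiom 2.1 (Exactness).** $A_\omega(W)\in\mathcal D$ for every $W$ and every $\omega$.

*If violated, the output needs a further repair step.*

**Axiom 2.2 (Sensitivity).** $A_\omega(W)=W$ for every $W\in\mathcal D$ and every $\omega$.

*If violated, the operator can damage an estimate that was already correct.*

**Axiom 2.3 ($L$-Stability).** $\mathbb E_\omega\|A_\omega(W)-A_\omega(W')\|^2\le L^2\|W-W'\|^2$ for all $W,W'$.

*If violated, a small perturbation can cause a large change in the reported model.*

### 2.2 Two Elementary Obstructions

For a covariance matrix $\Sigma$ and $\lambda>0$, the standard score is
$$F_\Sigma(W)=\tfrac12\operatorname{tr}\big((I-W)^\top\Sigma(I-W)\big)+\lambda\|W\|_1 .$$

**Proposition 2.4 (Smooth Penalties Do Not Lock).** Add to $F_\Sigma$ a differentiable penalty that is even in each entry. If node $i$ has no parent in $W$ and $|\Sigma_{ij}|>\lambda$ for some $j\ne i$, then a proximal gradient step from $W$, of any positive size, creates the edge $j\to i$.

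This applies to the smoothed constraint of Wu and Li (2026). In a linear structural equation model with a nonempty true DAG $W^*$, take a first non-source node $j$ and a parent $i$. Then $i$ is a source, and the sample ratio $\Sigma_{ij}/\Sigma_{ii}$ converges to $W^*_{ij}$. Their curvature and beta-min assumptions give $\Sigma_{ii}|W^*_{ij}|\ge4\lambda$. So for large samples, an iterate with the true support is followed by one without it. Their finite-time recovery theorem therefore fails for this loss, and a different mechanism is needed.

**Proposition 2.5 (Deterministic Benchmark).** A deterministic operator satisfying the three axioms has $L\ge\sqrt d$.

### 2.3 Our Solution: Convex Regularization and Stable Rounding

Fix an integer $1\le k\le\lceil\log_2\log_2d\rceil$ and set
$$J=2^k,\qquad M=\lceil d^{1/J}\rceil,\qquad T=\lceil C_0k\log d\rceil,$$
where $C_0$ is a large absolute constant.

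A *fractional ordering* $\mu$ assigns to each set $S$ of at most $k+4$ nodes a distribution on injections $\pi:S\to\{0,\dots,d-1\}$, consistently under restriction. These form a polytope $\mathcal M$ with $d^{O(k)}$ variables and constraints, and every ordering of $[d]$ gives a point of $\mathcal M$. Each inequality that we average under $\mu$ involves at most $k+4$ nodes, so we use ordinary probability notation. For $e=(a,b)$, let
$$y_e(\mu)=\mu\{\pi(a)>\pi(b)\}.$$

**Proposition 2.6 (Stable Rounding).** There are numbers $\alpha\le M^3T^{O(k)}$ and $(dT)^{-O(k)}\le y_0\le1/3$, smooth convex functions $\Phi_e:\mathcal M\to[0,1]$, and random Lipschitz functions $z_e:\mathcal M\to[0,1]$ with the following properties.

- **(R1)** For every seed and every $\mu$, each directed cycle has an edge with $z_e(\mu)=1$.
- **(R2)** For every seed, $z_e(\mu)=0$ whenever $y_e(\mu)\le y_0$.
- **(R3)** Along any fixed Lipschitz curve $\mu(t)$ in $\mathcal M$, for almost every $t$,
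$$\mathbb E\,\dot z_e^2\le\alpha\,y_e\,\mathbf 1\{y_e>y_0\}\,\nabla^2\Phi_e[\dot\mu,\dot\mu].$$
The same bound holds for each seed separately if $\alpha$ is replaced by a finite constant depending on $d$.

Put $\beta=1/\log(1/y_0)\le1$ and $c_0=(y_0/4)^{1+\beta}$. Fix a smooth convex function $\chi$ with $\chi=0$ on $(-\infty,c_0]$ and $\chi'=1$ on $[2c_0,\infty)$. Define
$$f_e(\mu)=\chi\Big((y_e(\mu)+y_0/4)^{1+\beta}\,(2-\Phi_e(\mu))^{-\beta/2}\Big).$$
These functions are convex (Appendix C) and do not depend on the seed.

> **Algorithm 1: Randomized Locking**
>
> **Input:** a matrix $W$ and a seed $\omega$.
>
> 1. Let $\mu(W)$ be the minimizer of $\sum_eW_e^2f_e(\mu)$ over $\mathcal M$ with least Euclidean norm.
> 2. **Output** $A_\omega(W)_e=\big(1-z_e(\mu(W))\big)W_e$.

**Remark 2.7 (Mechanism).** Classical rounding cuts edges where a node potential crosses a random threshold. When the potential drifts, the cut slides across many short edges, which is unstable. We instead rebuild the potential from rounded differences at all scales. The rebuilt potential stays fixed until a relevant rounded value changes, and at that point we fade between the two cuts.

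## 3 Theoretical Guarantees

### 3.1 Main Result

**Theorem 3.1 (Randomized Topological Locking).** There is an absolute constant $C$ such that Algorithm 1 satisfies Exactness, Sensitivity and $L$-Stability with
$$L\le d^{\,2^{1-k}}(\log d)^{Ck}.$$
Each $A_\omega$ is Lipschitz continuous and shrinks every entry toward zero. In particular:

1. The choice $k=\lceil\log_2\log_2d\rceil$ gives $L\le(\log d)^{O(\log\log d)}$.
2. For each fixed $\epsilon>0$, a convex program of polynomial size gives $L=O(d^\epsilon)$.

*Implication: exact acyclicity can be enforced with no detection threshold and only a subpolynomial loss of stability.*

Proposition 2.5 still applies to each seed. Every seed has unstable inputs, but no fixed pair of inputs is unstable on average.

### 3.2 Consequences for Structure Learning

**Corollary 3.2 (Locking Any Estimator).** Let $U_t(Z)$, $t\ge0$, be estimates computed from data $Z$, each $L_0$-Lipschitz in $Z$. Let $W^*\in\mathcal D$. Then the estimates $A_\omega(U_t(Z))$ are all DAGs, are $LL_0$-stable in $Z$, and satisfy
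$$\mathbb E_\omega\|A_\omega(U_t)-W^*\|^2\le L^2\|U_t-W^*\|^2 .$$
If $U_t$ has the signed support of $W^*$ for all $t\ge t_0$, so does $A_\omega(U_t)$, for every seed.

This follows directly from the three axioms.

For positive definite $\Sigma$, let $U(\Sigma)$ minimize $F_\Sigma$ over $\mathbb R^E$. This is the nodewise Lasso. Define the excess score and its optimum over DAGs by
$$X_\Sigma(W)=F_\Sigma(W)-F_\Sigma(U(\Sigma)),\qquad X^*_\Sigma=\min_{W\in\mathcal D}X_\Sigma(W).$$
Let $S=\operatorname{diag}(\sqrt{\Sigma_{ii}})$, and let $\kappa$ be the condition number of the correlation matrix $S^{-1}\Sigma S^{-1}$.

**Theorem 3.3 (Randomized vs. Deterministic Continuous Learning).**

1. For every seed, $\widehat W_\omega=S^{-1}A_\omega(SU(\Sigma))$ is a DAG and is continuous in $\Sigma$. For every positive definite $\Sigma$,
$$\mathbb E_\omega X_\Sigma(\widehat W_\omega)\le\kappa(L+1)^2X^*_\Sigma .$$
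2. Let $d\ge6$ and $\delta>0$. For every continuous map $B$ from positive definite matrices to $\mathcal D$, there is a $\Sigma$ with $\kappa\le1+\delta$, $X^*_\Sigma>0$, and
$$X_\Sigma(B(\Sigma))\ge(\lfloor d/2\rfloor-\delta)X^*_\Sigma .$$

*Implication: the lower bound covers every deterministic method that always returns a DAG after a fixed number of continuous steps, whatever constraint it uses.*

## 4 Limitations and Future Work

**Sharpness.** We do not reach a polylogarithmic constant, and we prove no growing lower bound for randomized operators. An $L$-stable operator yields an expected $(L+1)^2$-approximation for feedback arc set with weights $W_e^2$. The classical polynomial-time ratio is $O(\log d\log\log d)$ (Seymour, 1995; Even et al., 1998), so a polylogarithmic $L$ is the natural target.

**Computation.** The program has size $d^{O(k)}$ and the constants are large. We make no claim of practical speed and report no experiments.

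**Identifiability.** Locking preserves the support recovery of an estimator. It does not supply the statistical assumptions that identify the causal graph.

## 5 Conclusion

For deterministic methods, exact acyclicity and full sensitivity force polynomial instability. A shared random seed reduces it to $(\log d)^{O(\log\log d)}$ in mean square, while the other two properties continue to hold with certainty.

## References

- G. Even, J. Naor, B. Schieber, M. Sudan (1998). Approximating minimum feedback sets and multicuts in directed graphs. *Algorithmica*.
- P. Fenwick (1994). A new data structure for cumulative frequency tables. *Software: Practice and Experience*.
- P. Gillot, P. Parviainen (2022). Learning large DAGs by combining continuous optimization and feedback arc set heuristics. *AAAI*.
- R. Hardt, F.-H. Lin (1987). Mappings minimizing the $L^p$ norm of the gradient. *Comm. Pure Appl. Math.*
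- S. Kumabe, Y. Yoshida (2023). Lipschitz continuous algorithms for covering problems. arXiv:2307.08213.
- J. Lee, A. Naor (2005). Extending Lipschitz functions via random metric partitions. *Invent. Math.*
- G. Miller, R. Peng, S. Xu (2013). Parallel graph decompositions using random shifts. *SPAA*.
- P. Seymour (1995). Packing directed circuits fractionally. *Combinatorica*.
- H. Sherali, W. Adams (1990). A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM J. Discrete Math.*
- D. Wei, T. Gao, Y. Yu (2020). DAGs with No Fears. *NeurIPS*.
- R. Wu, Z. Chen, H. Xie, D. Lian, E. Chen (2026). Support selection beyond smooth DAG exactness. arXiv:2608.08103.
- R. Wu, Y. Li (2026). Smooth, sparse, and stable: finite-time exact skeleton recovery via smoothed proximal gradients. arXiv:2601.18189.
- Y. Yu, T. Gao, N. Yin, Q. Ji (2021). DAGs with No Curl. *ICML*.
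- V. Zantedeschi, L. Franceschi, J. Kaddour, M. Kusner, V. Niculae (2023). DAG learning on the permutahedron. *ICLR*.
- X. Zheng, B. Aragam, P. Ravikumar, E. Xing (2018). DAGs with NO TEARS. *NeurIPS*.

## Appendix A: Proofs for Section 2.2

**Proof of Proposition 2.4.** Column $i$ of $W$ is zero, so the derivative of the quadratic loss in entry $(j,i)$ is $-\Sigma_{ji}$. The derivative of the penalty there is zero by evenness. A step of size $t$ gives this entry magnitude $t(|\Sigma_{ij}|-\lambda)>0$. ∎

**Lemma A.1.** Let $a$ be a continuous map from the probability simplex in $\mathbb R^m$ to $[0,\infty)^m$, with $\min_ia_i(w)=0$ everywhere. Then some $w$ satisfies $w_ia_i(w)=0$ for all $i$.

*Proof.* Let $\Pi$ be the Euclidean projection onto the simplex. By Brouwer's theorem, $w=\Pi(w-a(w))$ for some $w$. The optimality condition for $\Pi$ gives $\langle a(w),w\rangle=\min_ia_i(w)=0$. ∎

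**Proof of Proposition 2.5.** Put weights $w$ on a directed $d$-cycle, and let $a(w)$ list the absolute output weights on that cycle. Lemma A.1 gives a $w$ such that $A(w)$ vanishes on the support of $w$. Obtain $w^-$ by zeroing a smallest cycle weight, and set $D=w^-\|w\|^2/\|w^-\|^2\in\mathcal D$. Then
$$\|D-w\|^2=\|D\|^2\big(1-\|w^-\|^2/\|w\|^2\big)\le\|D\|^2/d,$$
whereas $\|A(D)-A(w)\|\ge\|D\|$. ∎

## Appendix B: Proof of Stable Rounding (Proposition 2.6)

### B.1 Notation and Strategy

Constants implicit in exponents are absolute and do not depend on $C_0$. Set
$$\Delta_h=(24T)^{h-k-1}\ \ (0\le h\le k),\qquad \eta=\Delta_0/16,\qquad R=M+2,\qquad r_j=2^j\eta/d .$$
Let $K$ be the least integer with $r_K\ge R$, and put
$$\varepsilon=\min\Big\{\frac1{132(K+1)T},\ \frac{\eta}{2r_K}\Big\},\qquad y_0=\frac{\eta}{4dR}.$$
Then $J,K\le T^{O(1)}$ and $1/\varepsilon\le MT^{O(k)}$.

We will specify a finite family $\xi=(\xi_i)_{i\in I}$ of affine functions on $\mathcal M$, called *measurements*. A *reading* is a vector $n\in\mathbb R^I$. It is *accurate at $\mu$* if $\|n-\xi(\mu)\|_\infty\le1$. Sections B.2–B.4 construct an edge set $\mathrm{Cut}(n)$ from the reading and the seed alone. Sections B.5–B.7 make this cut continuous and bound its speed.

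The seed has three independent parts:

- a uniform $\theta\in[0,1)$;
- independent uniform offsets $u_i\in[0,1)$, $i\in I$;
- independent standard Gumbel *clocks* $G_{\ell,x}$ and $G'_{j,x}$, for $1\le\ell\le J$, $1\le j\le K$ and $x\in[d]$, conditioned on all lying in $[-T,T]$.

For large $C_0$ the conditioning event has probability at least $1/2$, so conditioning at most doubles any probability.

A *selection* consists of one row of clocks $(G_x)_{x\in[d]}$ and affine scores $s_x\le0$ on $\mathcal M$, one of which is identically zero. The choice $x$ is *live at $\mu$* if $s_x+G_x\ge\max_{x'}(s_{x'}+G_{x'})-5$. Comparison with the zero score shows that
$$x\text{ live}\ \Longrightarrow\ |s_x|\le2T+5\le3T. \tag{1}$$
Write $q_x=\mathrm e^{s_x}/\sum_{x'}\mathrm e^{s_{x'}}$.

**Lemma B.1.** Fix $\mu$. Before conditioning, $x$ is live with probability at most $\mathrm e^5q_x$. More than $T$ choices are live with probability at most $\mathrm e^5(1+\mathrm e^{-5})^{-T}$.

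*Proof.* The times $\mathrm e^{-G_x}/q_x$ are independent exponentials with rates $q_x$. A choice is live exactly when its time is at most $\mathrm e^5$ times the minimum. For $x$ this has probability $\mathrm e^5q_x/(\mathrm e^5q_x+1-q_x)\le\mathrm e^5q_x$.

The minimum $t$ is exponential with rate one. Given $t$ and its index, the other choices are live independently, with probabilities at most $(\mathrm e^5-1)tq_x$. So the number $m$ of live choices satisfies
$$\mathbb E(1+\mathrm e^{-5})^{m-1}\le\mathbb E\,\mathrm e^{(1-\mathrm e^{-5})t}=\mathrm e^5.$$
Apply Markov's inequality. ∎

### B.2 Labels and Probes

For $0\le\ell\le J$, let $\pi_\ell(v)=\lfloor\pi(v)/M^{J-\ell}\rfloor$. Thus $\pi_0=0$, $\pi_J=\pi$ and $\pi_{\ell-1}=\lfloor\pi_\ell/M\rfloor$. For a set $\sigma$ of pairs (level, node), define the affine function
$$P_\sigma(v)=\mu\{\pi_i(v)=\pi_i(w)\text{ for all }(i,w)\in\sigma\}.$$
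When the level $\ell$ is clear, write $\sigma w=\sigma\cup\{(\ell,w)\}$.

For $\ell\ge1$, let $2^{h(\ell)}$ be the largest power of two dividing $\ell$, and let $\ell^-=\ell-2^{h(\ell)}$. The only *label* of level $0$ is $\emptyset$. The labels of level $\ell$ are the sets $\sigma w$ with $\sigma$ a label of level $\ell^-$. Every label has at most $k$ pairs.

For each node $v$, level $\ell$ and label $\sigma$ of level $\ell^-$, form the selection with clocks $G_{\ell,\cdot}$ and scores
$$s_w=\big(P_{\sigma w}(v)-P_\sigma(v)\big)/\Delta_{h(\ell)} .$$
Here $s_v=0$. Each such score is a measurement.

Given a reading, $\emptyset$ is *kept at $v$*. The label $\sigma w$ is kept at $v$ if $\sigma$ is kept there and the reading of $s_w$ plus $G_{\ell,w}$ is within $3$ of its maximum over $w$. For an accurate reading, kept choices are live. Conversely, if $\sigma$ is kept and $s_w+G_{\ell,w}$ is within $1$ of its maximum, then $\sigma w$ is kept.

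Let $\tau$ be a label of level $\ell-1$. Iterating $i\mapsto i^-$ from $\ell-1$ reaches $\ell^-$ in $h(\ell)$ steps, through levels with $h=0,\dots,h(\ell)-1$. Hence $\tau$ contains a unique label $\sigma$ of level $\ell^-$. Let $o=M\pi_{\ell-1}(w')$, where $(\ell-1,w')\in\tau$, or $o=0$ if $\ell=1$. Define the *probes*
$$g_\tau(v)=\max\{-1,\min\{M,\pi_\ell(v)-o\}\},$$
$$g_{\tau,w}(v)=g_\tau(v)+\mathbf 1\{\pi_i(v)=\pi_i(x)\text{ for all }(i,x)\in\tau w\}.$$
The first is kept at a node when $\tau$ is. The second is kept when both $\tau$ and $\sigma w$ are.

Given the positions of its defining nodes, each probe is a nondecreasing function of $\pi(v)$ with values in $[-1,M]$. Indeed, the indicator is nonzero for at most one value of $\pi_\ell(v)$. That value lies in $[o,o+M-1]$, and $g_\tau$ is at least one larger beyond it.

### B.3 Rebuilding a Potential from a Reading

Fix a probe $g$. Put $g^+(v)=g(v)+(\eta/d)\pi(v)$ and
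$$p(v)=\mathbb E_\mu g^+(v),\qquad\rho(a,b)=\mathbb E_\mu|g^+(a)-g^+(b)|.$$
Both are affine in $\mu$. The function $\rho$ is a metric with $\rho(a,b)\ge r_0$ for $a\ne b$. Also $|p|\le R$, and $p$ is $1$-Lipschitz for $\rho$. Since $g^+$ increases with position,
$$\rho(a,b)+p(a)-p(b)=2\,\mathbb E_\mu(g^+(a)-g^+(b))_+\le2Ry_{ab}. \tag{2}$$

For $f\in\{p\}\cup\{\rho(X,\cdot):X\in[d]\}$, nodes $x,x'$ and $0\le j\le K$, include the measurements
$$\frac{f(x)-f(x')}{\varepsilon r_j},\qquad\frac{f(x)}{\varepsilon r_j}.$$
This completes the family $I$. Write $[f(x)-f(x')]_j$ and $[f(x)]_j$ for their readings multiplied by $\varepsilon r_j$.

We define probability vectors $\phi^j(v)$ on $[d]$ recursively. Let $\phi^0(v)$ be the point mass at $v$. Given $\phi^0,\dots,\phi^m$, put
$$f^{(m)}(v)=\sum_{j<m}\sum_{x,x'}\phi^j_x(v)\phi^{j+1}_{x'}(v)\,[f(x)-f(x')]_j+\sum_x\phi^m_x(v)\,[f(x)]_m. \tag{3}$$
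For $m<K$, continue with
$$t_X(v)=G'_{m+1,X}-\frac{\rho(X,\cdot)^{(m)}(v)}{r_{m+1}},\qquad \phi_X^{m+1}(v)\propto\Big(1+t_X(v)-\max_Yt_Y(v)\Big)_+^T .$$
Finally let $\tilde p=p^{(K)}$. The construction uses only the reading and the clocks.

**Lemma B.2.** For an accurate reading, $f^{(m)}-f$ is bounded in absolute value by $2\varepsilon r_m$ and is $\frac12$-Lipschitz for $\rho$. Consequently, for $a\ne b$,
$$|\tilde p-p|\le\eta,\qquad\tilde p(a)-\tilde p(b)\le2Ry_{ab}-r_0/2. \tag{4}$$

*Proof.* We prove at the same time that
$$\|\phi^j(a)-\phi^j(b)\|_1\le33T\rho(a,b)/r_j. \tag{5}$$
This holds for $j=0$ because distinct nodes have distance at least $r_0$. Suppose it holds up to $m$.

With exact values in the brackets, (3) telescopes to $f(v)$, whatever the vectors $\phi^j$ are. So $f^{(m)}-f$ is (3) with each bracket replaced by its error. An error at scale $j$ is at most $\varepsilon r_j$ and does not depend on $v$. Summing gives the bound $2\varepsilon r_m$. By (5), the Lipschitz constant is at most $66(K+1)T\varepsilon\le1/2$.

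It follows that $\delta:=\|t(a)-t(b)\|_\infty\le\frac32\rho(a,b)/r_{m+1}$. Let $c_X=(1+t_X(a)-\max_Yt_Y(a))_+$ and $Z=\sum_Xc_X^T\ge1$. Define $c'_X$ and $Z'$ likewise at $b$. Then $|c_X-c'_X|\le2\delta$. Hölder's inequality gives $\sum_Xc_X^{T-1}\le d^{1/T}Z\le\mathrm eZ$, so
$$\sum_X|c_X^T-c_X'^{\,T}|\le4\mathrm eT\delta\max(Z,Z').$$
After normalization the distance is at most $8\mathrm eT\delta\le33T\rho(a,b)/r_{m+1}$. This closes the induction. Now (4) follows from the choice of $\varepsilon$ and from (2). ∎

For each probe, node $v$ and scale $j\ge1$, we also form the selection with clocks $G'_{j,\cdot}$ and scores $s_x=-\rho(x,v)/r_j$. By Lemma B.2, an accurate reading gives $|t_x(v)-s_x-G'_{j,x}|\le1$. Hence $\phi^j(v)$ is supported on live choices.

### B.4 Every Cycle Is Cut

Put $(a,b)\in\mathrm{Cut}(n)$ if some probe kept at $a$ has
$$\lfloor\tilde p(b)/\eta-\theta\rfloor<\lfloor\tilde p(a)/\eta-\theta\rfloor .$$

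**Lemma B.3.** If $n$ is accurate at some $\mu\in\mathcal M$, then $\mathrm{Cut}(n)$ meets every directed cycle.

*Proof.* Consider an uncut path from $v$ to $v'$ on which a probe $g$ is kept, except possibly at the last node. The displayed floor never decreases along the path, so $\tilde p(v')>\tilde p(v)-\eta$. By (4) and $0\le g^+-g\le\eta$,
$$\mathbb E_\mu g(v')\ge\mathbb E_\mu g(v)-4\eta. \tag{6}$$

Suppose a cycle $\mathcal C$ is uncut. We construct labels $\sigma_0,\dots,\sigma_J$ such that $\sigma_\ell$ has level $\ell$, extends $\sigma_{\ell^-}$, and is kept everywhere on $\mathcal C$. Start with $\sigma_0=\emptyset$.

At step $\ell$, write $\tau=\sigma_{\ell-1}$, $\sigma=\sigma_{\ell^-}\subseteq\tau$ and $\Delta=\Delta_{h(\ell)}$. Apply (1) to the extensions leading from $\sigma$ to $\tau$. For all $v\in\mathcal C$ and all $w$,
$$0\le P_{\sigma w}(v)-P_{\tau w}(v)\le P_\sigma(v)-P_\tau(v)\le3T\sum_{h<h(\ell)}\Delta_h\le\Delta/4. \tag{7}$$

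Choose $(w,v_0)\in[d]\times\mathcal C$ maximizing $P_{\sigma w}(v_0)/\Delta+G_{\ell,w}$. List the cycle in order as $v_0,v_1,\dots$. We claim that
$$P_{\sigma w}(v_t)\ge P_{\sigma w}(v_0)-\Delta\quad\text{for all }t. \tag{8}$$
Wherever (8) holds, the choice of $(w,v_0)$ puts $s_w+G_{\ell,w}$ within $1$ of its maximum, so $\sigma w$ is kept there.

Suppose (8) holds before $v_t$. Then (6) applies to $g_{\tau,w}$ on the path from $v_0$ to $v_t$. It also applies to $g_\tau$ on the path from $v_t$ back to $v_0$. Since $\mathbb E_\mu g_{\tau,w}=\mathbb E_\mu g_\tau+P_{\tau w}$, adding the two inequalities gives
$$P_{\tau w}(v_t)\ge P_{\tau w}(v_0)-8\eta.$$
With (7) and $8\eta\le\Delta/2$, this proves (8). Set $\sigma_\ell=\sigma w$.

Finally, $\sigma_J=\{(J,w)\}$ for some $w$, so $P_{\sigma_J}(v)=\mathbf 1\{v=w\}$. But (1) gives $P_{\sigma_J}(v)\ge1-3T\Delta_k=7/8$ throughout $\mathcal C$. This is impossible, since $\mathcal C$ has at least two nodes. ∎

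### B.5 Each Edge Depends on Few Measurements

Fix $e=(a,b)$. A *chain* is a sequence of choices in selections, together with a terminal measurement. There are two kinds.

1. Choose the nodes of a nonempty label, scored at $a$. The terminal measurement is the last score.
2. Choose the nodes defining a probe, scored at $a$. Then, for one $v\in\{a,b\}$, choose the nodes in one bracket of (3), scored at $v$:
   - If $f=\rho(X,\cdot)$, choose $X$ at scale $m+1$. Otherwise $f=p$ and $m=K$.
   - For $[f(x)-f(x')]_j$, choose $x$ at scale $j$ and $x'$ at scale $j+1$. For $[f(x)]_m$, choose $x$ at scale $m$.
   - At scale $0$, take $x=v$ without a selection.

   The terminal measurement is that of the bracket.

The *type* of a chain records everything except the nodes chosen. The number $N_0$ of types is $O(JK^2)\le T^{O(1)}$. A chain has at most $k+4$ choices, and they use distinct rows of clocks.

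Let $S_c$ be the sum of the absolute scores along a chain $c$. Its terminal measurement satisfies
$$|\xi_c|\le B(1+S_c)\quad\text{on }\mathcal M,\qquad B=2/\varepsilon. \tag{9}$$
This is immediate for the first kind. For the second, use $|f(x)-f(x')|\le\rho(x,v)+\rho(x',v)$, or $\rho(X,x)\le\rho(X,v)+\rho(x,v)$, or $|p|\le r_K$.

A chain is *live* if all its choices are. Let $Q_e(\mu)\subseteq I$ be the set of terminal measurements of live chains. It depends only on $\mu$ and the clocks.

**Lemma B.4.** If two readings are accurate at $\mu$ and agree on $Q_e(\mu)$, then both or neither cut $e$.

*Proof.* Under an accurate reading, a choice that is not live never attains the computed maximum. It is never kept, and it never receives positive weight. Induction on levels therefore shows that the two readings keep the same labels and probes at $a$.

For each such probe and each $v\in\{a,b\}$, induction on $m$ in (3) shows that they give the same $t_X(v)$ for all live $X$, and hence the same $\phi^{m+1}(v)$. So they give the same $\tilde p(a)$ and $\tilde p(b)$. ∎

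### B.6 A Bounded Convex Function Controls the Measurements

Here dots denote derivatives at a fixed $\mu$ in a fixed direction.

**Lemma B.5.** For each type there is a smooth convex $\Psi:\mathcal M\to[0,1]$, independent of the seed, such that
$$\mathbb E\sum_{c\text{ live of this type}}\dot\xi_c^{\,2}\le B^2T^{O(k)}\,\ddot\Psi .$$

*Proof.* Let the chains of this type have length $r\le k+4\le T/3$. Define functions backward along the tree of prefixes. For a full chain $c$, put
$$\Psi_c=\sqrt{1+(\xi_c/BT^2)^2}-1.$$
For a proper prefix $c$ whose next selection has scores $s_x$, put
$$\Psi_c=\frac1T\log\sum_x\exp(s_x+\Psi_{cx}).$$
These functions are smooth and convex. We claim that $0\le\Psi_c\le1+S_c/T^2$. For full chains this follows from (9). For a prefix, the zero score gives the lower bound, and $s_x+|s_x|/T^2\le0$ gives
$$\Psi_c\le(1+S_c/T^2+\log d)/T.$$
Thus $\Psi=\Psi_\emptyset$ takes values in $[0,1]$.

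The Hessian of log-sum-exp is positive semidefinite and the scores are affine. Hence
$$\ddot\Psi_c\ge\frac1T\sum_xq'_x\ddot\Psi_{cx},\qquad q'_x=\frac{\exp(s_x+\Psi_{cx})}{\sum_{x'}\exp(s_{x'}+\Psi_{cx'})}. \tag{10}$$

Call a chain *moderate* if all its scores are at least $-3T$. Its prefixes have $S_c\le T^2$. For such a prefix, Hölder's inequality and $\sum_x\mathrm e^{s_x}\ge1$ give
$$\sum_x\exp(s_x+\Psi_{cx})\le\mathrm e^2\sum_x\mathrm e^{(1-T^{-2})s_x}\le\mathrm e^3\sum_x\mathrm e^{s_x}.$$
So $q'_x\ge\mathrm e^{-3}q_x$. For a full moderate chain, $|\xi_c|/BT^2\le2$, which gives $\ddot\Psi_c\ge\dot\xi_c^2/(12B^2T^4)$.

Let $q(c)$ be the product of the probabilities $q_x$ along $c$. Iterating (10) yields
$$\sum_{c\text{ moderate}}q(c)\dot\xi_c^2\le12B^2T^4(\mathrm e^3T)^r\,\ddot\Psi .$$
By (1), live chains are moderate. By Lemma B.1 and the independence of the rows before conditioning, a given chain is live with probability at most $2\mathrm e^{5r}q(c)$. The lemma follows. ∎

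### B.7 Fading Between Cuts

Put $N=N_0T^{k+4}$ and $\gamma=1/(4N)$. Let $\mathcal N_e$ be the set of readings in the shifted lattice $u+\mathbb Z^I$ that cut $e$. Let $\zeta$ equal $1$ on $[0,\frac12]$, equal $0$ on $[\frac12+\gamma,\infty]$, and be linear in between. Define
$$z_e(\mu)=\zeta\big(\operatorname{dist}_\infty(\xi(\mu),\mathcal N_e)\big).$$
This is Lipschitz for every seed.

**Step 1: (R1) and (R2).** A nearest lattice reading lies within $1/2$ of $\xi(\mu)$, so every edge that it cuts has $z_e=1$. Lemma B.3 gives (R1). If $z_e>0$, then some accurate reading cuts $e$. By (4), this forces $y_e>r_0/(4R)=y_0$, which gives (R2).

**Step 2: Speed.** If $\|\xi(\mu')-\xi(\mu)\|_\infty\le1/4$, then
$$|z_e(\mu')-z_e(\mu)|\le\gamma^{-1}\max_{i\in Q_e(\mu)}|\xi_i(\mu')-\xi_i(\mu)|.$$
To see this, assume the larger of the two values is positive, and take a reading in $\mathcal N_e$ that attains it. Outside $Q_e(\mu)$, replace its coordinates by nearest lattice values for the other point. Both readings are accurate at $\mu$, so the new one lies in $\mathcal N_e$ by Lemma B.4. The replaced coordinates have error at most $1/2$ and do not lower $\zeta$. The bound follows.

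Along a curve, the derivative of $z_e$ vanishes wherever it exists and $z_e=0$. Therefore, almost everywhere,
$$\dot z_e^2\le\gamma^{-2}\,\mathbf 1\{z_e>0\}\sum_{i\in Q_e}\dot\xi_i^2. \tag{11}$$

**Step 3: Probability of activity.** Fix $\mu$. Call the clocks *good* if every selection has at most $T$ live choices. There are then at most $N$ live chains. So $|Q_e|\le N$, and an accurate reading keeps at most $N$ probes at $a$.

Fix good clocks. By Lemma B.4, $z_e>0$ requires a cutting lattice reading that is within $\frac12+\gamma$ of $\xi(\mu)$ on $Q_e$ and agrees with a fixed nearest reading elsewhere. Over the offsets, the expected number of such candidate readings is $(1+2\gamma)^{|Q_e|}\le2$. For each candidate, the kept probes and their potentials do not depend on $\theta$. By (4), each probe cuts $e$ with probability at most $2Ry_e/\eta$ over $\theta$. Hence
$$\mathbb P(z_e>0\mid\text{clocks})\le4NRy_e/\eta. \tag{12}$$

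**Step 4: (R3).** Let $\Xi=1+\max_{\mathcal M}\sum_{i\in I}\xi_i^2$. The quantities $\Xi$ and $1/y_0$ and the number of selections are all at most $(dT)^{O(k)}$. By Lemma B.1 and a union bound, we can fix $C_0$ so large that
$$\mathbb P(\text{clocks not good})\le y_0/\Xi\quad\text{for every }\mu.$$

Let $\Phi_e$ be the average of the $N_0$ functions from Lemma B.5 and the function $\Psi_0=\sum_i\xi_i^2/\Xi$. If $y_e\le y_0$, the right side of (11) is zero. Otherwise (11) and (12) give
$$\mathbb E\,\dot z_e^2\le\gamma^{-2}\Big(\frac{4NRy_e}{\eta}\,\mathbb E\sum_{i\in Q_e}\dot\xi_i^2+y_0\nabla^2\Psi_0[\dot\mu,\dot\mu]\Big)\le M^3T^{O(k)}\,y_e\,\nabla^2\Phi_e[\dot\mu,\dot\mu].$$
For a single seed, combine (11), (R2) and $\sum_i\dot\xi_i^2\le\Xi\,\nabla^2\Psi_0[\dot\mu,\dot\mu]$. This proves Proposition 2.6. ∎

## Appendix C: Proof of Theorem 3.1

**Step 1: Curvature of the objective.** Fix an edge and omit its subscript. Write
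$$Y=y+y_0/4,\qquad H=\sqrt{2-\Phi},\qquad \Gamma=Y^{1+\beta}H^{-\beta}.$$
Then $f=\chi(\Gamma)$ and $\Gamma\le2$. Along a line in $\mathcal M$, put $u=\dot Y/Y$ and $v=\dot H/H$. Since $-\ddot H/H=v^2+\ddot\Phi/(2H^2)$, differentiation gives
$$\dot\Gamma=\Gamma\big((1+\beta)(u-v)+v\big),$$
$$\ddot\Gamma=\beta\Gamma\Big((1+\beta)(u-v)^2+v^2+\frac{\ddot\Phi}{2H^2}\Big).$$
Thus $\Gamma$ is convex, and Cauchy–Schwarz gives $\dot\Gamma^2\le10\ddot\Gamma/\beta$. Since $0\le\chi'\le1$ and $\chi''\ge0$, the function $f$ is convex and
$$\dot f^2\le10\ddot f/\beta. \tag{13}$$
If $y>y_0$, then $\Gamma>2c_0$, so $f>0$ and $\chi'(\Gamma)=1$. Also $\Gamma\ge y/(2\mathrm e)$, because $y_0^\beta=1/\mathrm e$. Hence
$$y\,\mathbf 1\{y>y_0\}\,\ddot\Phi\le22\ddot f/\beta. \tag{14}$$
If $y=0$, then $\Gamma\le c_0$ and $f=0$.

**Step 2: Exactness and Sensitivity.** Exactness follows from (R1). If $W\in\mathcal D$, a topological ordering has $y_e=0$ on the support of $W$, so the optimal value is zero. Every minimizer then has $y_e\le y_0$ on that support. By (R2), $A_\omega(W)=W$.

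**Step 3: Stability.** Add $\nu\|\mu\|_2^2$ to the objective, with $\nu>0$. By strong convexity, the minimizer $\mu_\nu(W)$ is unique and locally Lipschitz in $W$. It does not depend on the seed. Let $A^\nu_\omega$ be the corresponding output.

Move $W$ along a segment $W(t)$, $0\le t\le1$, and put $\mu(t)=\mu_\nu(W(t))$. Add the first-order optimality inequalities at $t$ and $t'$, divide by $(t'-t)^2$, and let $t'\to t$. For almost every $t$,
$$\mathcal E:=\sum_eW_e^2\,\nabla^2f_e[\dot\mu,\dot\mu]\le-2\sum_eW_e\dot W_e\langle\nabla f_e,\dot\mu\rangle .$$
By Cauchy–Schwarz and (13), the right side is at most $2\|\dot W\|\sqrt{10\mathcal E/\beta}$. So $\mathcal E\le40\|\dot W\|^2/\beta$. Now (R3) and (14) give
$$\mathbb E\|\dot A^\nu_\omega\|^2\le2\|\dot W\|^2+2\sum_eW_e^2\,\mathbb E\,\dot z_e^2\le\Big(2+\frac{1760\,\alpha}{\beta^2}\Big)\|\dot W\|^2 .$$
Each path $t\mapsto A^\nu_\omega(W(t))$ is Lipschitz. Integration, with Jensen's inequality and Fubini's theorem, gives $L$-Stability for $L^2=2+1760\alpha/\beta^2$, uniformly in $\nu$. The single-seed form of (R3) likewise gives a Lipschitz bound for each seed, uniformly in $\nu$.

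**Step 4: The limit.** As $\nu\downarrow0$, every limit point of $\mu_\nu(W)$ minimizes the original objective and has norm at most $\|\mu(W)\|_2$. So $\mu_\nu(W)\to\mu(W)$. Continuity of $z_e$ and bounded convergence transfer both bounds to $A_\omega$.

Finally, $1/\beta\le T^{O(1)}$, $M\le2d^{2^{-k}}$ and $T\le(\log d)^{O(1)}$. Therefore
$$L\le M^{3/2}T^{O(k)}\le d^{\,2^{1-k}}(\log d)^{Ck}.$$
For $k=\lceil\log_2\log_2d\rceil$ the first factor is at most $4$, which gives assertion 1. For assertion 2, fix $k$ with $2^{1-k}<\epsilon$. The finitely many $d$ for which this $k$ is out of range affect only the implied constant. ∎

## Appendix D: Proof of Theorem 3.3

The Lasso optimality conditions give
$$X_\Sigma(W)\ge\tfrac12\operatorname{tr}\big((W-U)^\top\Sigma(W-U)\big), \tag{15}$$
with equality when each $W_e$ lies between $0$ and $U_e$.

**Upper bound.** The map $\Sigma\mapsto U(\Sigma)$ is continuous by strong convexity, so $\widehat W_\omega$ is continuous. For any $D\in\mathcal D$, the axioms and Minkowski's inequality give
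$$\mathbb E\|A_\omega(SU)-SU\|^2\le(L+1)^2\|S(U-D)\|^2.$$
Take $D$ to attain $X^*_\Sigma$. Use (15) for $D$, and its equality case for $\widehat W_\omega$. Bounding the two quadratic forms by the extreme eigenvalues of $S^{-1}\Sigma S^{-1}$ proves part 1.

**Lower bound.** By scaling $\Sigma$, assume $\lambda=1$. Let $m=\lfloor d/2\rfloor\ge3$, and use nodes $x_j,z_j$ with indices modulo $m$. A leftover node has unit variance and zero covariances. For $w$ in the probability simplex, put $t_j=(1+w_j)/4$ and set
$$\Sigma_{x_jx_j}=V,\qquad\Sigma_{z_jz_j}=v,\qquad\Sigma_{x_jz_j}=1+4v,\qquad\Sigma_{x_{j-1}z_j}=-t_j.$$
All other covariances vanish. Fix a small $v>0$ and let $V\to\infty$. The correlation matrix tends to the identity. This limit and the error terms below are uniform in $w$.

For large $V$, the only entries of $U$ that can be nonzero are
$$U_{x_{j-1}x_j}=c_j:=\frac{w_j}{V-t_j^2/v},\qquad U_{z_jx_j}=4+\frac{t_jc_j}{v},\qquad U_{x_jz_j}=\frac{4v}{V}.$$
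Indeed, these entries are nonnegative, and $\Sigma-\Sigma U$ equals $1$ at their positions. At every other off-diagonal position its magnitude is at most $1/2+o(1)$. These are the optimality conditions.

Deleting all edges $x_j\to z_j$ and the cycle edge with smallest $w_j$ leaves a DAG. The deleted entries lie in different columns, so the equality case of (15) gives
$$2VX^*_\Sigma\le16mv^2+\min_jw_j^2+o(1).$$
Also $X^*_\Sigma>0$, because $U$ is cyclic.

Apply Lemma A.1 to the absolute values of $B(\Sigma)$ on the cycle $x_1\to\dots\to x_m\to x_1$. For some $w$, the output vanishes on every cycle edge with $w_j>0$. There (15) gives
$$2VX_\Sigma(B(\Sigma))\ge\|w\|_2^2-o(1).$$
Since $\min_jw_j^2\le\|w\|_2^2/m$ and $\|w\|_2^2\ge1/m$, the ratio of the two excess scores is at least
$$\frac{1-o(1)}{1/m+16m^2v^2+o(1)}.$$
Taking $v$ small and then $V$ large proves part 2. ∎
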